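# Exact rates for the naive kernel density estimate based on real and nearest neighbor artificial data

Claude

*Autonomous unpublished manuscript*

## Abstract

A function $m$ is observed without error at $n$ independent copies of an $\mathbb R^d$-valued random variable $X$, and $N\ge n$ further copies of $X$ are available. The density $f$ of $m(X)$ is supported on an interval, on which it is Hölder continuous with exponent $r\le 1$. It is estimated by a convex combination of two naive kernel estimates, one computed from the observed values and one from nearest neighbor predictions at the further points. It is determined how small the $L_1$ error can be made by any choice of the weight and the bandwidths, even one that uses $f$.

Let the density of $X$ on $[0,1]^d$ be bounded away from zero and infinity. If it has Hölder exponent $s\in[0,1]$, $m$ has Hölder exponent $p\le1$, and $N\ge n^{3/2}$, then the worst-case rate is $n^{-\gamma}$ with
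$$\gamma=\max\Big\{\frac r{2r+1},\ \frac r{r+1}\min\Big\{\frac{p+s}d,\frac{p+d}{2d}\Big\}\Big\}.$$
Furthermore, no measurable $m$ allows a rate faster than $n^{-r(d+1)/(2rd+d+1)}$ uniformly over its monotone perturbations. For the uniform design this rate is attained by a function which interleaves binary digits. For $d\ge2$ no Lipschitz function attains it in this uniform sense.

*AMS classification:* Primary 62G07; secondary 62G20.

*Key words and phrases:* Artificial data, density estimation, $L_1$ error, lower bounds, nearest neighbor estimate.

## 1 Introduction

Consider an $\mathbb R^d$-valued random variable $X$ with distribution $\mu$ and density $g$, independent copies $X_1,X_2,\dots$ of $X$, and a measurable function $m$ for which $Y=m(X)$ has a density $f$. We want to recover $f$ from
$$(X_1,Y_1),\dots,(X_n,Y_n),\ X_{n+1},\dots,X_{n+N},$$
where $Y_i=m(X_i)$. Throughout we assume $N\ge n$.

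Let $X_{(1)}(x)$ be the nearest neighbor of $x$ among $X_1,\dots,X_n$, and put $m_n(x)=m(X_{(1)}(x))$. Denote by $\nu_1$ the empirical measure of the real data $Y_1,\dots,Y_n$, and by $\nu_2$ that of the artificial data $m_n(X_{n+1}),\dots,m_n(X_{n+N})$. With the naive kernel $K_h=(2h)^{-1}1_{[-h,h]}$ define
$$f_\theta=w_1\,K_{h_1}*\nu_1+w_2\,K_{h_2}*\nu_2,\qquad J_\theta=\int|f_\theta(y)-f(y)|\,dy. \tag{1}$$
Here $\theta=(h_1,h_2,w)$ ranges over $\Theta=(0,\infty)^2\times[0,1]$, and $w_1=w$, $w_2=1-w$.

Estimates of this type are due to Devroye, Felber and Kohler (2013). Their rate of convergence was studied by Felber, Kohler and Krzyżak (2015). If $m$ and $f$ are Hölder continuous with exponents $p\le1$ and $r\le1$, $X$ is bounded and $N$ is large, Theorems 1 and 2 of that paper give the rate
$$n^{-\frac r{r+1}\cdot\frac pd}, \tag{2}$$
with an additional logarithmic factor if $p=d=1$. This is faster than the rate $n^{-r/(2r+1)}$ of the ordinary kernel estimate only if $p/d>(r+1)/(2r+1)$, which forces $d=1$. For other surrogate-based density estimates see, e.g., Bott, Felber and Kohler (2015) and Kohler and Krzyżak (2021). We know of no earlier lower bound for the family (1).

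In this paper we determine how far (2) can be improved within this family when $g$ is bounded away from zero and infinity on the unit cube. The answer depends on the smoothness of $g$, which does not appear in (2). If no smoothness of $g$ is assumed, the better of the two known rates is exact in the worst case. If $g$ is Lipschitz continuous, the artificial data improve the worst-case rate exactly when $p/d>1/(2r+1)$. We also find the best rate that is possible in a monotone neighborhood of any single model.

All our lower bounds concern $\mathbf E\inf_\theta J_\theta$, so they apply to every data-dependent choice of the parameters. They are bounds for the estimates (1), and not minimax bounds over all estimates (see Remark 2).

Several of our tools have precursors.

- The artificial data measure Voronoi approximations of sets. The variance of the volume of such approximations was studied by Heveling and Reitzner (2009) and Schulte (2012) for convex sets, and by Lachièze-Rey and Peccati (2017) and Lachièze-Rey and Vega (2017) under weak boundary conditions. The functional $\mathrm{Per}_t$ used below occurs in the last of these papers.
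- Variance bounds for Voronoi weighting of Hölder integrands are given by Leluc et al. (2025) and Chenavier et al. (2025).
- For smooth designs and smooth integrands the first-order bias of nearest neighbor matching cancels, see Abadie and Imbens (2006) and Viel, Truquet and Yamane (2025).
- The closest result on density estimation is due to Ben Abdellah et al. (2021). They obtain the integrated variance $h^{-2}n^{-1-1/d}$ for kernel estimates under stratified sampling with monotone $m$. Our variance term for $p=1$ has the same order.
- Space-filling curves were used for variance reduction by He and Owen (2016).

Section 2 presents the exact worst-case rate. Section 3 contains the lower bounds near a given model and the extremal example. The proofs are given in Section 4.

## 2 The exact rate of convergence for Hölder smooth models

We will use the condition

**(G)** $g$ vanishes outside $I=[0,1]^d$, and $1/L\le g\le L$ on $I$.

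**Definition 1** Let $p,r\in(0,1]$, $s\in[0,1]$ and $L\ge1$.

a) $\mathcal F(r,L)$ is the set of densities $f\le L$ which vanish outside some interval of length at most $L$ and satisfy $|f(y)-f(z)|\le L|y-z|^r$ on that interval.

b) $\mathcal D(p,r,s,L)$ is the set of pairs $(g,m)$ for which (G) holds, $f\in\mathcal F(r,L)$, and
$$|g(x)-g(z)|\le L\|x-z\|^s,\qquad |m(x)-m(z)|\le L\|x-z\|^p\qquad(x,z\in I).$$

For $s=0$ no smoothness of $g$ is required. We allow $f$ to jump at the ends of its support. This is necessary for $d=p=1$, where (G) implies $f\ge L^{-2}$ almost everywhere on $m(I)$. The jumps do not affect the smoothing bias, since $f\in\mathcal F(r,L)$ implies
$$\int|f(y+t)-f(y)|\,dy\le C|t|^r\qquad(|t|\le1). \tag{3}$$

Set
$$\gamma(p,s)=\max\Big\{\frac r{2r+1},\ \frac r{r+1}\min\Big\{\frac{p+s}d,\frac{p+d}{2d}\Big\}\Big\}.$$

**Theorem 1** Let $L\ge500$, $\mathcal D=\mathcal D(p,r,s,L)$ and $\gamma=\gamma(p,s)$. There are constants $c,C>0$ such that for all sufficiently large $n$ the following holds.

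a) For every $N\ge n$,
$$\sup_{(g,m)\in\mathcal D}\mathbf E\inf_{\theta\in\Theta}J_\theta\ge c\,n^{-\gamma}.$$

b) If $N\ge n^{\gamma(2r+1)/r}$, in particular if $N\ge n^{3/2}$, then
$$\inf_{\theta\in\Theta}\ \sup_{(g,m)\in\mathcal D}\mathbf E J_\theta\le C\,n^{-\gamma}.$$

For $s=0$ the rate is the better of (2) and $n^{-r/(2r+1)}$. The examples in the proof show that (2) then reflects a real bias. It arises when $g$ and $m$ oscillate together at the scale of the nearest neighbor distances.

For $s=1$ we have $\gamma>r/(2r+1)$ if and only if $p/d>1/(2r+1)$. For instance, if $d=2$ and $g$, $m$ and $f$ are Lipschitz continuous, the exact rate is $n^{-3/8}$. In this case (2) gives $n^{-1/4}$ and the ordinary kernel estimate gives $n^{-1/3}$.

## 3 Lower bounds near a given model

The examples behind Theorem 1 are deliberately unfavorable. We now ask how well (1) can do for favorable models. Fix $g$ and a measurable $m_0$ such that $m_0(X)$ has a density $f_0\in\mathcal F(r,L)$. Let $\mathcal T$ be the set of increasing bijections $T:\mathbb R\to\mathbb R$ with the following properties:

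- $T$ is Lipschitz continuous with constant 2.
- $T(m_0(X))$ has a density $f$ such that $f-f_0$ vanishes outside the support of $f_0$ and is Hölder continuous on $\mathbb R$ with exponent $r$ and constant 1.

The functions $T\circ m_0$ have the same level sets as $m_0$. Put
$$R_n(m_0)=\sup_{m=T\circ m_0,\ T\in\mathcal T}\ \mathbf E\inf_{\theta\in\Theta}J_\theta,\qquad \gamma^*=\frac{r(d+1)}{2rd+d+1}.$$

**Theorem 2** For every such pair $(g,m_0)$ there is a constant $c>0$ such that for all sufficiently large $n$ and all $N\ge n$ the following holds.

a) $R_n(m_0)\ge c\,n^{-r/(r+1)}$.

b) If (G) holds, then $R_n(m_0)\ge c\,n^{-\gamma^*}$.

c) If (G) holds and $m_0$ is Lipschitz continuous on $I$, then $R_n(m_0)\ge c\,n^{-\gamma(1,1)}$. Here
$$\gamma(1,1)=\max\Big\{\frac r{2r+1},\frac{r(d+1)}{2d(r+1)}\Big\}.$$

By Theorem 1 b), part c) is sharp for Lipschitz continuous $g$ and large $N$. So the worst-case rate occurs near every Lipschitz model. For $d\ge3$ it is the rate of the ordinary kernel estimate.

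**Remark 1.** Part a) holds for an arbitrary density $g$. If $(g,m_0)$ satisfies the assumptions of Corollary 1 in Felber, Kohler and Krzyżak (2015), including Hölder continuity of $f_0$ on all of $\mathbb R$, then so does every $(g,T\circ m_0)$. Hence the rate $(\log n/n)^{r/(r+1)}$ of that corollary is sharp for (1), up to the logarithm, near each such model.

Next we show that part b) is sharp. Write the coordinates of $x\in I$ in binary as $x^{(i)}=\sum_{j\ge1}x_{i,j}2^{-j}$, with any fixed convention for dyadic rationals, and interleave the digits:
$$u(x)=\sum_{j\ge1}\sum_{i=1}^d x_{i,j}\,2^{-d(j-1)-i}.$$
This construction goes back to Cantor and is also known as the Morton order.

**Theorem 3** Let $X$ be uniformly distributed on $I$, let $f\in\mathcal F(r,L)$ have distribution function $F$, and let $m=F^{-1}\circ u$. Then $m(X)$ has density $f$. For $h=n^{-\gamma^*/r}$, $\theta=(h,h,0)$ and $N\ge h^{-(2r+1)}$ we have
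$$\mathbf E J_\theta\le C\,n^{-\gamma^*},$$
where $C$ depends only on $d$, $r$ and $L$.

Since $\gamma^*>r/(2r+1)$, the artificial data improve the rate for this $m$ in every dimension. For $d\ge2$ we also have $\gamma^*>\gamma(1,1)$. So under (G) this discontinuous function is more favorable, in the sense of $R_n$, than every Lipschitz function. For $r=1$ the exponents are as follows.

| $d$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| bound (2) with $p=1$ | 1/2 | 1/4 | 1/6 | 1/8 |
| exact, Lipschitz $g$ and $m$ | 1/2 | 3/8 | 1/3 | 1/3 |
| exact, most favorable model under (G) | 1/2 | 3/7 | 2/5 | 5/13 |

**Remark 2.** In contrast to ordinary density estimation, the shape of the kernel affects the rate here. For the triangular kernel the second bound in (13) below can be replaced by $C|m(x)-m(z)|^2/h^3$. For $d=p=s=1$ and $w=0$ the proof of Theorem 1 b) then gives the error bound
$$C\big(h^r+(Nh)^{-1/2}+(nh)^{-3/2}+n^{-2}h^{-1}\big).$$
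For $h=n^{-3/(2r+3)}$ and large $N$ this is of order $n^{-3r/(2r+3)}$. By Theorem 1 a), no choice of parameters achieves this with the naive kernel.

## 4 Proofs of the main results

In the proofs $n$ is sufficiently large, and $c,C$ are positive constants which may change from line to line. We write $\rho=n^{-1/d}$, $|A|$ for Lebesgue measure, $S_t(x)$ for the closed ball of radius $t$ around $x$, and $\mu_n$ for the empirical measure of $X_1,\dots,X_n$. Put
$$V(\varphi)=\int\varphi(X_{(1)}(x))\,\mu(dx),\qquad V(A)=V(1_A),\qquad A_{y,h}=\{x:|m(x)-y|\le h\}.$$
Then
$$\mathbf E\{f_\theta(y)\mid X_1,\dots,X_n\}=\frac{w_1}{2h_1}\mu_n(A_{y,h_1})+\frac{w_2}{2h_2}V(A_{y,h_2}). \tag{4}$$

### 4.1 Bias and fluctuation of the artificial data

In this subsection (G) holds, sets are Borel subsets of $I$, and the constants depend only on $d$ and $L$. We have $\mu(S_t(x))\ge ct^d$ for $x\in I$ and $t\le\sqrt d$. Hence
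$$q(x,z):=\big(1-\mu(S_{\|x-z\|}(x))\big)^{n-1}\le e^{-cn\|x-z\|^d}\qquad(x,z\in I).$$

**Lemma 1** For bounded measurable $\varphi$,
$$\mathbf EV(\varphi)-\int\varphi\,d\mu=n\iint(\varphi(z)-\varphi(x))\,q(x,z)\,\mu(dx)\mu(dz), \tag{5}$$
$$\operatorname{Var}V(\varphi)\le C\int_I\int_I(\varphi(z)-\varphi(x))^2e^{-cn\|x-z\|^d}\,dx\,dz. \tag{6}$$

**Proof.** The $\mu$-density of $X_{(1)}(x)$ is $nq(x,\cdot)$, which gives (5).

Let $V'$ and $X'_{(1)}$ be computed without $X_n$, and let $\mathcal C$ be the Voronoi cell of $X_n$. The Efron–Stein and Cauchy–Schwarz inequalities give
$$\operatorname{Var}V(\varphi)\le n\,\mathbf E(V(\varphi)-V'(\varphi))^2\le n\,\mathbf E\Big\{\mu(\mathcal C)\int_{\mathcal C}\big(\varphi(X_n)-\varphi(X'_{(1)}(x))\big)^2\mu(dx)\Big\}.$$
Write $z$ for $X_n$, $z'$ for $X'_{(1)}(x)$, and $x'$ for a second point of $\mathcal C$. The right-hand side is at most
$$n^2\int(\varphi(z)-\varphi(z'))^2\,1_{\{\|x-z\|\le\|x-z'\|\}}\Big(1-\mu\big(S_{\|x-z'\|}(x)\cup S_{\|x'-z\|}(x')\big)\Big)^{n-2}d\mu^{\otimes4}.$$
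Where the indicator equals one, $\|z-z'\|\le2\|x-z'\|$. There the last factor is at most
$$\exp\{-cn(\|x-z'\|^d+\|x'-z\|^d+\|z-z'\|^d)\}.$$
Integration over $x$ and $x'$ produces a factor $Cn^{-2}$, and (6) follows. $\square$

Define
$$\mathrm{Per}_t(A)=t^{-d}\int_I\int_I|1_A(x)-1_A(z)|\,1_{\{\|x-z\|\le t\}}\,dx\,dz.$$

**Lemma 2** For $t>0$ and $0<t'\le1$,
$$\mathrm{Per}_t(A)\le C\max\{1,t/t'\}\,\mathrm{Per}_{t'}(A). \tag{7}$$
If $|A|$ is smaller than a constant depending on $d$, then
$$\mathrm{Per}_\rho(A)\ge c\min\{|A|,\ \rho|A|^{1-1/d}\}. \tag{8}$$

**Proof.** We have $\mathrm{Per}_t(A)=\int_{\|v\|\le1}\Delta(tv)\,dv$, where
$$\Delta(v)=\int_{I\cap(I-v)}|1_A(x+v)-1_A(x)|\,dx.$$
Since $I$ is convex, $\Delta(jv)\le j\Delta(v)$ for $j\in\mathbb N$. For $t>t'$ and $j=\lceil t/t'\rceil$ this gives $\mathrm{Per}_t\le2^d\mathrm{Per}_{jt'}\le2^dj\,\mathrm{Per}_{t'}$. For $t\le t'$, average the inequality
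$$|1_A(x)-1_A(z)|\le|1_A(x)-1_A(x')|+|1_A(z)-1_A(x')|$$
over $x'\in S_{t'}(x)\cap I$ and integrate over $\|x-z\|\le t$. This gives $\mathrm{Per}_t\le C\,\mathrm{Per}_{2t'}\le2C\,\mathrm{Per}_{t'}$.

For (8) choose $t=C|A|^{1/d}\le1$ such that $|S_t(x)\cap I|\ge2|A|$ for all $x\in I$. Then $\mathrm{Per}_t(A)\ge t^{-d}|A|^2=c|A|$. Now apply (7) with $t'=\rho$. $\square$

Put $\Psi(t)=\min\{t,\sqrt t\}$ and $\mathrm{dev}(U)=\mathbf E|U-\mathbf EU|$. Note that $\mathrm{dev}(U)\le2\mathbf E|U-a|$ for every $a\in\mathbb R$. The next lemma shows that the fluctuations of the real and the artificial data cannot cancel.

**Lemma 3** For every $A$,
$$\mathbf E|V(A)-\mu(A)|\le C\,\mathrm{Per}_\rho(A),\qquad \mathrm{dev}(V(A))\le\frac Cn\Psi(n\mathrm{Per}_\rho(A)). \tag{9}$$
If $A\subseteq B$ or $B\subseteq A$, and $U=\alpha\mu_n(B)+\beta V(A)$ with $\alpha,\beta\ge0$, then
$$\mathrm{dev}(U)\ge\frac cn\Big\{\alpha\Psi\big(n\mu(B)(1-\mu(B))\big)+\beta\Psi(n\mathrm{Per}_\rho(A))\Big\}. \tag{10}$$

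**Proof.** By (7),
$$n\int_I\int_I|1_A(x)-1_A(z)|e^{-cn\|x-z\|^d}dx\,dz\le\sum_{j\ge1}j^de^{-c(j-1)^d}\mathrm{Per}_{j\rho}(A)\le C\,\mathrm{Per}_\rho(A).$$
Since $X_{(1)}(x)$ has $\mu$-density $nq(x,\cdot)$, this gives the first part of (9). By (6) it also gives $\operatorname{Var}V(A)\le C\,\mathrm{Per}_\rho(A)/n$. These two bounds imply the second part.

To prove (10), let $k=\lfloor1/\rho\rfloor$. Cut each coordinate axis either at the even or at the odd multiples of $1/k$. This gives $2^d$ partitions of $I$ into boxes $Q$ with diameter at most $C\rho$ and $c/n\le\mu(Q)\le C/n$. Almost every pair of points at distance at most $\rho$ lies in a common box of at least one partition. Hence one of the partitions satisfies
$$\lambda:=2n\sum_Q\frac{\mu(Q\cap A)\mu(Q\setminus A)}{\mu(Q)}\ge cn\,\mathrm{Per}_\rho(A).$$

Let $Q_i$ be the box of this partition containing $X_i$. Given the sample, draw $X_i'$ from $\mu(\cdot\mid Q_i)$, independently for $i=1,\dots,n$. Call $i$ *active* if exactly one of $X_i,X_i'$ lies in $A$ and
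$$\operatorname{dist}(Q_i,Q_j)>\operatorname{diam}Q_i\quad\text{for all }j\ne i.$$
The first event has probability $\lambda/n$. Given $(X_i,X_i')$, the second has probability at least $(1-C/n)^{n-1}\ge c$. So the number $D$ of active indices satisfies $\mathbf ED\ge c\lambda$. It is bounded by a binomial variable with mean $\lambda$, so $\mathbf ED^2\le\lambda+\lambda^2$. For $\lambda>0$, Hölder's inequality yields
$$\mathbf E\sqrt D\ge(\mathbf ED)^{3/2}(\mathbf ED^2)^{-1/2}\ge c\Psi(\lambda).$$

Now choose the $i$-th sample point from $\{X_i,X_i'\}$ by a fair coin, independently for each $i$. This does not change the distribution of $U$. Condition on all pairs and on the coins of the inactive indices. For active $i$ let $e_i=1$ if the chosen point lies in $A$, and $e_i=-1$ otherwise.

Suppose one $e_i$ changes from $-1$ to $1$, so that the $i$-th point moves from $z'\notin A$ to $z\in A$. Since $A$ and $B$ are nested, $\mu_n(B)$ does not decrease. Let $A'$ be the set of points whose nearest neighbor among the other $n-1$ points lies in $A$. Let $\mathcal C(z)$ and $\mathcal C(z')$ be the Voronoi cells of the $i$-th point in its two positions. Then $V(A)$ changes from $\mu(A'\setminus\mathcal C(z'))$ to $\mu(A'\cup\mathcal C(z))$. Both cells contain $Q_i$, so $V(A)$ increases by at least $\mu(Q_i)$.

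Thus, with $\Sigma=\sum_{i\text{ active}}e_i$, the function $U-c\beta\Sigma/n$ is nondecreasing in each $e_i$. So is $\operatorname{sign}\Sigma$, which has mean zero. Let $\mathbf E_e$ denote expectation over the signs. The inequalities of Harris and Khintchine give, for every $a\in\mathbb R$,
$$\mathbf E_e|U-a|\ge\mathbf E_e\{U\operatorname{sign}\Sigma\}\ge\frac{c\beta}n\mathbf E_e|\Sigma|\ge\frac{c\beta}n\sqrt D.$$
Therefore $\mathrm{dev}(U)\ge c\beta\Psi(n\mathrm{Per}_\rho(A))/n$. By (9) this implies $\beta\,\mathrm{dev}(V(A))\le C\,\mathrm{dev}(U)$, and the triangle inequality then gives $\alpha\,\mathrm{dev}(\mu_n(B))\le C\,\mathrm{dev}(U)$.

Finally, a binomial variable with variance $\sigma^2$ has fourth central moment at most $\sigma^2+3\sigma^4$. By Hölder's inequality its mean absolute deviation is at least $\Psi(\sigma^2)/2$. This proves (10). $\square$

### 4.2 Reduction to small bandwidths

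In this subsection $g$ is an arbitrary density unless stated otherwise. Let $W_i$ be the fraction of $X_{n+1},\dots,X_{n+N}$ whose nearest neighbor is $X_i$, so that $\nu_2=\sum_iW_i\delta_{Y_i}$.

**Lemma 4** For every integer $j\ge2$ there is a constant $C_j$, depending only on $j$ and $d$, such that
$$\|W_1\|_{L_j}\le C_j/n,\qquad\|J_\theta-\mathbf EJ_\theta\|_{L_j}\le C_jn^{-1/2}\quad(\theta\in\Theta).$$

**Proof.** Lemma 6.2 in Györfi et al. (2002) states that $\mu\{x:\mu(S_{\|x-z\|}(x))\le a\}\le Ca$ for all $z$ and all $a>0$, where $C$ depends only on $d$. The measure of a union of $j$ balls is at least the average of their measures. So the Voronoi cell $\mathcal C$ of $X_1$ satisfies
$$\mathbf E\mu(\mathcal C)^j\le\sup_z\Big(\int\exp\Big\{-\frac{n-1}j\mu(S_{\|x-z\|}(x))\Big\}\mu(dx)\Big)^j\le\Big(\frac{Cj}{n-1}\Big)^j.$$
Given $X_1,\dots,X_n$, the variable $NW_1$ is binomial, with $j$-th moment at most $C_j(1+(N\mu(\mathcal C))^j)$. Since $N\ge n$, the first claim follows.

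Replacing $X_i$, $i\le n$, by an independent copy changes $J_\theta$ by at most $2/n+2W_i+2W_i'$, where $W_i'$ is the new weight. Replacing one of the additional points changes $J_\theta$ by at most $2/N$. Hence the Doob martingale of $J_\theta$ has $n$ differences with $L_j$ norm at most $C_j/n$ and $N$ differences bounded by $2/N$. The inequalities of Burkholder and Minkowski give the second claim. $\square$

Now let $m_0(X)$ have density $f_0\in\mathcal F(r,L)$. After an affine change of the $y$-axis, which affects only constants, we may assume that $f_0$ is continuous and at least $c_0>0$ on $[0,1]$. Fix $\gamma\in[r/(2r+1),r/(r+1)]$ and $\kappa\in(0,1)$, and put $M=\lceil n^{\gamma/r}\rceil$. Note that $M^{2r+1}\ge n$. For $\tau\in\{-1,1\}^M$ let
$$f^\tau=f_0+\kappa M^{-r}\sum_{j=1}^M\tau_j\psi_j,\qquad\psi_j(y)=\sin(2\pi My)\,1_{((j-1)/M,\,j/M]}(y).$$
For large $n$ this is a density with $f^\tau\ge c_0/2$ on $[0,1]$. The difference $f^\tau-f_0$ has Hölder constant at most $2\pi\kappa$.

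Let $F_0$ and $F^\tau$ be the distribution functions. Define $T_\tau=(F^\tau)^{-1}\circ F_0$ on $[0,1]$, and let $T_\tau$ be the identity elsewhere. Then $T_\tau(m_0(X))$ has density $f^\tau$. From $|F^\tau-F_0|\le\kappa M^{-r-1}/\pi$ we get
$$\sup_y|T_\tau(y)-y|\le\kappa M^{-r-1}/c_0. \tag{11}$$
Moreover $T_\tau'=f_0/(f^\tau\circ T_\tau)\to1$ uniformly on $[0,1]$. So $T_\tau\in\mathcal T$ for small $\kappa$ and large $n$.

Put $c_1=c_0/(64\pi)$, which does not depend on $\kappa$, and
$$\Theta^{(l)}=\{\theta\in\Theta:\ w_l\ge c_1,\ h_l\le1/(c_1M)\}\qquad(l=1,2).$$

**Lemma 5** There are a deterministic set $\Theta_n\subset\Theta$ with at most $n^4$ elements and a deterministic $\tau$ such that for $m=T_\tau\circ m_0$:

a) $\min_{\theta\in\Theta_n}J_\theta\le5\inf_{\theta\in\Theta}J_\theta+C/n$ almost surely.

b) With probability at least $1-n^4e^{-M/8}$, we have $J_\theta\ge\kappa M^{-r}/16$ for all $\theta\in\Theta_n\setminus(\Theta^{(1)}\cup\Theta^{(2)})$.

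**Proof.** a) If $h_l<n^{-2}$, then $K_{h_l}*\nu_l$ is concentrated on a set of measure at most $2/n$. If $h_l>n$, it gives mass at most $C/n$ to the support of $f^\tau$. In both cases $w_l\le J_\theta+C/n$. Changing $h_l$ changes $J_\theta$ by at most $2w_l$. So moving both bandwidths into $[n^{-2},n]$ leads to an error of at most $5J_\theta+C/n$.

Next round $w$ to a multiple of $1/n$ and each bandwidth to a power of $1+1/n$. This costs at most $C/n$, because $\|K_h-K_{h'}\|_1=2(1-h/h')$ for $h\le h'$. There are $O(n^3\log^2n)$ resulting parameters.

b) Let $\tau$ be uniformly distributed and independent of the $X_i$. Let $f_\theta^0$ be the estimate computed from the same $X_i$ with $m_0$ in place of $m$. The numbers $a_j(\theta)=\int\psi_j(f^0_\theta-f_0)$ do not depend on $\tau$. By Hoeffding's inequality, with probability at least $1-n^4e^{-M/8}$ every $\theta\in\Theta_n$ has at least $M/4$ indices with $\tau_ja_j(\theta)\le0$. By Fubini's theorem the same holds for some fixed $\tau$. Since $\int\psi_j(f^\tau-f_0)=\tau_j\kappa M^{-r-1}/2$, on this event
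$$J_\theta\ge\sum_j\Big|\int\psi_j(f_\theta-f^\tau)\Big|\ge\frac{\kappa M^{-r}}8-\sum_j\Big|\int\psi_j(f_\theta-f_\theta^0)\Big|.$$

The last sum equals $\int\psi\,(f_\theta-f_\theta^0)$ for some $\psi=\sum_j\pm\psi_j$. The function $K_h*\psi$ has Lipschitz constant at most $\min\{2\pi M,1/h\}$. Every real or artificial data point for $m$ is the image under $T_\tau$ of the corresponding point for $m_0$. By (11), for $\theta\notin\Theta^{(1)}\cup\Theta^{(2)}$ the last sum is therefore at most
$$\frac{\kappa M^{-r-1}}{c_0}\sum_{l=1}^2w_l\min\{2\pi M,1/h_l\}\le\frac{4\pi c_1}{c_0}\kappa M^{-r}=\frac{\kappa M^{-r}}{16}.\qquad\square$$

**Lemma 6** Let $m=T_\tau\circ m_0$ with $\tau$ from Lemma 5. Then $\mathbf E\inf_\theta J_\theta\ge cn^{-\gamma}$ for large $n$ in each of the following cases.

a) $\gamma=r/(r+1)$.

b) (G) holds, $\gamma<1/2$, and $\mathbf EJ_\theta\ge c_2M^{-r}$ for all $\theta\in\Theta^{(2)}$, with a constant $c_2>0$.

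The constant $c$ and the threshold for $n$ depend on $(g,m_0)$ only through $d$, $f_0$, $L$ and $c_2$.

**Proof.** By Lemma 5 it suffices to show that, with probability at least $1/2$, we have $J_\theta\ge cM^{-r}$ for all $\theta\in\Theta_n\cap(\Theta^{(1)}\cup\Theta^{(2)})$.

a) We show that the upward jumps of $f_\theta$ cannot be cancelled by its downward jumps. Let $\bar L$ be a common bound for the densities $f^\tau$. Let $t=\eta/n$ with a small constant $\eta\in(0,1)$, and put
$$G_t=\bigcup_{i=1}^n[Y_i-t,Y_i),\qquad v_l(y)=\nu_l((y,y+t]),\qquad\sigma=\sup_{a\ge t}|G_t\cap(G_t+a)|.$$
The function $v_l$ vanishes outside $G_t$ and has integral $t$.

For fixed $a\ge t$ we have $\mathbf E|G_t\cap(G_t+a)|\le n^2\bar Lt^2=\bar L\eta^2$. Changing one $Y_i$ changes $|G_t\cap(G_t+a)|$ by at most $2t$. By McDiarmid's inequality this quantity exceeds $2\bar L\eta^2$ with probability at most $\exp(-\bar L^2\eta^2n/2)$. As a function of $a$ it is Lipschitz continuous with constant $2n$, and it vanishes for $a>C$. A union bound over a grid of mesh $n^{-2}$ gives $\mathbf P\{\sigma\le3\bar L\eta^2\}\to1$.

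Let $D_i=\#\{j\le n:|Y_j-Y_i|\le t\}$, so that $\mathbf ED_i^2\le C$. We have
$$\|v_2\|_2^2=\sum_{i,j}W_iW_j(t-|Y_i-Y_j|)_+\le t\sum_iW_i^2D_i.$$
Lemma 4 and the Cauchy–Schwarz inequality give $\mathbf E\|v_2\|_2^2\le Ct/n=Ct^2/\eta$. The same holds for $v_1$. So with probability at least $1/2$,
$$\|v_l\|_2\sqrt\sigma\le Ct\sqrt\eta\qquad(l=1,2),$$
where $C$ does not depend on $\eta$. Choose $\eta$ such that this bound is at most $t/4$ and $2\bar L\eta\le c_1/2$.

Let $\theta\in\Theta^{(l)}$. If $h_l<t$, then $f_\theta$ gives mass at least $c_1$ to a set of measure at most $2\eta$, so $J_\theta\ge c_1/2$. Now let $h_l\ge t$. For almost all $y$,
$$f_\theta(y+t)-f_\theta(y)=\sum_{i=1}^2\frac{w_i}{2h_i}\big(v_i(y+h_i)-v_i(y-h_i)\big).$$
The negative terms vanish unless $y\in(G_t+h_1)\cup(G_t+h_2)$. Integrating over the remaining $y$ and using the Cauchy–Schwarz inequality, we obtain
$$\int|f_\theta(y+t)-f_\theta(y)|\,dy\ge\frac{w_l}{2h_l}\big(t-2\|v_l\|_2\sqrt\sigma\big)\ge\frac{w_lt}{4h_l}\ge\frac{cM}n.$$
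By (3) the left-hand side is at most $2J_\theta+Cn^{-r}$. Since $M/n\ge n^{-r/(r+1)}$, the claim follows.

b) For $\theta\in\Theta^{(1)}$ and $y\in[1/3,2/3]$ we have $c_0h_1\le\mu(A_{y,h_1})\le1/2$. The sets $A_{y,h_1}$ and $A_{y,h_2}$ are nested. So Jensen's inequality, (4) and (10) give
$$\mathbf EJ_\theta\ge c\,\frac{\Psi(nh_1)}{nh_1}\ge c\min\{1,(M/n)^{1/2}\}\ge cM^{-r}.$$
For $\theta\in\Theta^{(2)}$ such a bound holds by assumption. By Lemma 4,
$$\mathbf E\max_{\theta\in\Theta_n}|J_\theta-\mathbf EJ_\theta|\le C_jn^{4/j-1/2},$$
which is $o(M^{-r})$ if $j$ is large. Markov's inequality completes the proof. $\square$

To verify the assumption in b) we will use the other term in (10). Under (G) it gives, in the same way,
$$\mathbf EJ_\theta\ge\frac c{nh_2}\int\Psi\big(n\mathrm{Per}_\rho(A_{y,h_2})\big)\,dy\qquad(\theta\in\Theta^{(2)}). \tag{12}$$

### 4.3 Proof of Theorem 1

**The upper bound.** If $\gamma=r/(2r+1)$, take $w=1$ and $h_1=n^{-1/(2r+1)}$. The usual bound $C(h_1^r+(nh_1)^{-1/2})$ gives the assertion.

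Otherwise take $\theta=(h,h,0)$ with $h=n^{-\gamma/r}$, and put $\varphi_y(x)=K_h(y-m(x))$. Then
$$\int|\varphi_y(x)-\varphi_y(z)|\,dy\le\frac{|m(x)-m(z)|}h,\qquad\int(\varphi_y(x)-\varphi_y(z))^2dy\le\frac{|m(x)-m(z)|}{2h^2}. \tag{13}$$
All functions of $y$ below vanish almost surely outside a fixed interval of length $L+2$. The Cauchy–Schwarz inequality and the conditional independence of the artificial data give
$$\mathbf E\int|f_\theta(y)-V(\varphi_y)|\,dy\le C(Nh)^{-1/2}.$$
Together with (3) this shows
$$\mathbf EJ_\theta\le Ch^r+\frac C{\sqrt{Nh}}+\int\mathrm{dev}(V(\varphi_y))\,dy+\int\Big|\mathbf EV(\varphi_y)-\int\varphi_y\,d\mu\Big|\,dy. \tag{14}$$
By the Cauchy–Schwarz inequality, (6) and (13), the third term is at most $C(\rho^p/n)^{1/2}/h$. Symmetrizing (5) in $x$ and $z$ shows that the fourth term is at most
$$\frac{Cn}h\int_I\int_I\|x-z\|^p\,|q(x,z)-q(z,x)|\,dx\,dz.$$

Let $t=\|x-z\|$. If $x$ has distance at least $2t$ from $\partial I$, then $|\mu(S_t(x))-\mu(S_t(z))|\le Ct^{d+s}$, and hence
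$$|q(x,z)-q(z,x)|\le Cnt^{d+s}e^{-cnt^d}.$$
For fixed $z-x$ the other points $x$ form a set of measure at most $Ct$, and for them we use $q\le e^{-cnt^d}$. So the fourth term is at most $C(\rho^{p+s}+\rho^{p+1})/h$. Altogether
$$\mathbf EJ_\theta\le C\Big(h^r+(Nh)^{-1/2}+\frac{n^{-(p+d)/(2d)}+n^{-(p+s)/d}}h\Big)\le Cn^{-\gamma}.$$

**Construction for the lower bound.** If $d=p=1$, apply Lemma 6 a) with the uniform design and $m_0(x)=x$. In all other cases $\gamma<1/2$, and we use Lemma 6 b) with $g$ and $m_0$ depending on $n$.

Let $v_d$ be the volume of the unit ball, and define
$$\Lambda(\xi)=\int_{\mathbb R^d}(1-\cos\xi x^{(1)})\,e^{-v_d\|x\|^d}\int_{\|z\|\le\|x\|}\cos(\xi z^{(1)})\,dz\,dx.$$
By dominated convergence $\Lambda$ is continuous, and $\Lambda(\xi)/\xi^2$ has a positive limit as $\xi\to0$. Fix $\xi\in(0,1)$ with $\Lambda(\xi)>0$ and put $k=\lceil\xi/(\pi\rho)\rceil$, so that $\pi k\rho\to\xi$. Let $b$ be the smallest odd integer with $b\ge80k^{1-p}$. Then $80\rho^p\le b/k\le C\rho^p$.

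Let $\mathcal J$ be a subset of
$$\mathcal J_0=\{j\in\mathbb N:\ j\equiv1\bmod(b+1),\ j+b\le k\}.$$
For $j\in\mathcal J$ we call $[j/k,(j+b)/k]$ a *block*. It consists of $b$ intervals of length $1/k$. Let $Z:[0,1]\to[0,1]$ map each of these intervals affinely onto the whole block, alternately increasing and decreasing, beginning with an increasing piece. Outside the blocks let $Z(t)=t$. Then $Z$ is continuous, preserves Lebesgue measure, and satisfies
$$|Z(t)-Z(t')|\le\min\{b|t-t'|,\ |t-t'|+2b/k\}\le165\,|t-t'|^p.$$

With $\varepsilon=\varepsilon_0\rho^s$ and $0\le\varepsilon_0\le1/2$, put $\chi(x)=\cos(\pi kx^{(1)})$ and, on $I$,
$$g=1+\varepsilon\chi,\qquad m_0(x)=Z\Big(x^{(1)}+\frac{\varepsilon\sin(\pi kx^{(1)})}{\pi k}\Big).$$
The argument of $Z$ is the distribution function of $X^{(1)}$. Hence $f_0=1_{[0,1]}$ and $c_0=1$. The function $g$ is $s$-Hölder with constant at most 1. Every $m=T_\tau\circ m_0$ is $p$-Hölder with constant at most $3\cdot165<500$. So $(g,m)\in\mathcal D$. It remains to show $\mathbf EJ_\theta\ge c_2M^{-r}$ for $\theta\in\Theta^{(2)}$. Write $h=h_2$.

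**Case 1: $\gamma\ge r(p+d)/(2d(r+1))$.** Take $\varepsilon_0=0$ and $\mathcal J=\mathcal J_0$. For $y\in[1/3,2/3]$,
$$A_{y,h}=\{x\in I:\ Z(x^{(1)})\in[F^\tau(y-h),F^\tau(y+h)]\},$$
and the interval on the right has length at least $h$. Since $1/2\le f^\tau\le3/2$ on $[0,1]$, its left endpoint lies in the middle third of a block for all $y$ in a set of measure at least $c$.

For such $y$ consider the $b$ intervals of this block. In each of them the first coordinates of $A_{y,h}$ occupy length at least $\min\{1/(3k),h/b\}$, and those of its complement occupy length at least $1/(3k)$. Count the pairs of points whose first coordinates lie in the same interval and whose other coordinates differ by at most $1/k$. With (7) this gives
$$\mathrm{Per}_\rho(A_{y,h})\ge c\,\mathrm{Per}_{\sqrt d/k}(A_{y,h})\ge c\min\{h,\rho^p\}. \tag{15}$$
Since $n\rho^p\ge1$ and $h\le1/(c_1M)$, inequality (12) yields
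$$\mathbf EJ_\theta\ge c\min\Big\{1,\ (M/n)^{1/2},\ Mn^{-(p+d)/(2d)}\Big\}\ge cM^{-r}. \tag{16}$$

**Case 2: $\gamma<r(p+d)/(2d(r+1))$.** Since $\gamma\ge r/(2r+1)$, we have $p/d>1/(2r+1)$. Therefore $d\le2$ and $\gamma/r<p/d$. Also the minimum in the definition of $\gamma$ must be $(p+s)/d$, with $s<(d-p)/2$. Thus
$$s<1,\qquad M\rho^p\to0,\qquad M^{-r-1}\le\rho^{p+s}. \tag{17}$$

*Step 1: expansion of the bias.* We claim that if $|\Phi|\le1$ and $|\Phi(x)-\Phi(z)|\le H\|x-z\|^p$ on $I$, then
$$\mathbf EV(\Phi)-\int\Phi\,d\mu=\varepsilon\Lambda(\pi k\rho)\int_I\Phi\chi+O\big((\varepsilon^2+\rho)H\rho^p+\varepsilon\rho\big), \tag{18}$$
where the implied constant depends only on $d$ and $p$.

Let $t=\|x-z\|$ and $\zeta(t)=\int_{S_t(0)}\chi$, so that $|\zeta(t)|\le v_dt^d$. If $S_t(x)\subseteq I$, then $\mu(S_t(x))=v_dt^d+\varepsilon\chi(x)\zeta(t)$. Using $|(1-a)^{n-1}-e^{-na}|\le Cn^{-1}e^{-na/4}$ for $a\in[0,1]$, we obtain
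$$q(x,z)g(x)g(z)=e^{-nv_dt^d}\big(1+\varepsilon\chi(x)+\varepsilon\chi(z)-\varepsilon n\zeta(t)\chi(x)\big)+O\big((\varepsilon^2+n^{-1})e^{-cnt^d}\big).$$
If $S_t(x)\not\subseteq I$, the same formula holds with error $O(e^{-cnt^d})$. For fixed $z-x$ this concerns a set of points $x$ of measure $O(t)$.

Insert this into (5). The errors contribute $O((\varepsilon^2+\rho)H\rho^p)$. The terms which are symmetric in $x$ and $z$ contribute zero. With $\Gamma(t)=n^2\zeta(t)e^{-nv_dt^d}$, the remaining term is
$$\varepsilon\int_I\Phi(x)\int_I(\chi(x)-\chi(z))\,\Gamma(\|x-z\|)\,dz\,dx.$$
Extending the inner integral to $\mathbb R^d$ costs at most $C\varepsilon\int\|v\|\,|\Gamma(\|v\|)|\,dv=O(\varepsilon\rho)$. By symmetry and scaling the extended integral equals $\chi(x)\Lambda(\pi k\rho)$. This proves (18).

*Step 2: a test function.* Let $\omega\in[c_1M/2,c_1M]$ be a multiple of $2\pi$. Choose
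$$\mathcal J=\{j\in\mathcal J_0:\cos(\omega j/k)\ge1/2\}.$$
By (17), $\omega b/k\to0$. So the blocks have total length $(1/3+o(1))\,b/(b+1)\ge1/4$. Every $j\in\mathcal J$ is odd and $\int_0^1t\cos(\pi t)\,dt=-2/\pi^2$. Hence the block starting at $j/k$ contributes to $\int_0^1\sin(\omega Z(t))\cos(\pi kt)\,dt$ the amount
$$-\frac bk\int_0^1\sin\Big(\frac{\omega(j+bt)}k\Big)\cos(\pi t)\,dt=\frac bk\cdot\frac{\omega b}k\Big(\frac2{\pi^2}\cos\frac{\omega j}k+o(1)\Big)\ge\frac bk\cdot\frac{\omega b}{10k}.$$
On each interval $[i/k,(i+1)/k]$ outside the blocks, $\cos(\pi kt)$ has integral zero. So these intervals contribute at most $\omega/k$ in total absolute value. Since $b\ge80$, the whole integral is at least $\omega b/(80k)$.

Now let $\Phi=\sin(\omega m)$. By (11) and (17), $|m(x)-Z(x^{(1)})|\le(\kappa+\varepsilon_0)b/k$. If $\kappa+\varepsilon_0\le1/160$, it follows that
$$\int_I\Phi\chi\ge\frac{\omega b}{160k}\ge\frac{\omega\rho^p}2.$$
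Apply (18) with $H=500\omega$. After division by $\varepsilon\omega\rho^p$, the error term is $O(\varepsilon_0+\rho/\varepsilon+1/\omega)$. Here $\rho/\varepsilon\to0$ for fixed $\varepsilon_0>0$, because $s<1$. So we can fix a small $\varepsilon_0>0$ such that
$$\mathbf EV(\Phi)-\int\Phi\,d\mu\ge c\,\varepsilon\omega\rho^p\ge c_3M^{-r},$$
where the last step uses (17). The constant $c_3>0$ does not depend on $\kappa$.

*Step 3: conclusion.* Convolution with $K_{h_l}$ multiplies $\sin(\omega\,\cdot)$ by $\sigma_l=\sin(\omega h_l)/(\omega h_l)\in[-1,1]$. For $\theta\in\Theta^{(2)}$ we have $\omega h_2\le1$, so $\sigma_2\ge1/2$. Moreover
$$\Big|\int\Phi\,d\mu\Big|=\Big|\int\sin(\omega y)f^\tau(y)\,dy\Big|\le\kappa M^{-r}.$$
Hence
$$\begin{aligned}\mathbf EJ_\theta&\ge\mathbf E\int\sin(\omega y)\,(f_\theta(y)-f^\tau(y))\,dy\\&=w_2\sigma_2\Big(\mathbf EV(\Phi)-\int\Phi\,d\mu\Big)+(w_1\sigma_1+w_2\sigma_2-1)\int\Phi\,d\mu\\&\ge\Big(\frac{c_1c_3}2-2\kappa\Big)M^{-r}.\end{aligned}$$
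Choosing $\kappa$ small completes the proof. $\square$

### 4.4 Proof of Theorem 2

Part a) follows from Lemma 6 a). For $d=1$ it contains b) and c). For $d\ge2$ the exponents $\gamma^*$ and $\gamma(1,1)$ lie in $[r/(2r+1),r/(r+1))$, so Lemma 6 b) can be used. Let $\theta\in\Theta^{(2)}$, $h=h_2$ and $y\in[1/3,2/3]$.

b) Take $\gamma=\gamma^*$. By (G), $ch\le|A_{y,h}|\le Ch$. From (8) and (12) we get
$$\mathbf EJ_\theta\ge c\,\frac{\Psi(\min\{nh,(nh)^{1-1/d}\})}{nh}=c\min\{1,(nh)^{-(d+1)/(2d)}\}\ge c\,(M/n)^{(d+1)/(2d)}.$$
By the definition of $\gamma^*$ this is at least $cM^{-r}$.

c) Take $\gamma=\gamma(1,1)$. Let $H$ be twice the Lipschitz constant of $m_0$, and put
$$t=\min\{\rho,h/H\},\qquad B=\{x\in I:m(x)<y-h\}.$$
Both $B$ and $I\setminus B$ have measure at least $c$, so $\mathrm{Per}_{\sqrt d}(B)\ge c$. By (7), $\mathrm{Per}_t(B)\ge ct$.

If $x\in B$, $z\in I\setminus B$ and $\|x-z\|\le t$, then $z\in A_{y,h}$ and $x\notin A_{y,h}$. Using (7) again,
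$$\mathrm{Per}_\rho(A_{y,h})\ge c\,\mathrm{Per}_t(A_{y,h})\ge c\,\mathrm{Per}_t(B)\ge c\min\{h,\rho\}.$$
This is (15) with $p=1$, and (16) follows as before. $\square$

### 4.5 Proof of Theorem 3

Up to null sets, the preimages under $u$ of the intervals $[i2^{-jd},(i+1)2^{-jd})$ are the dyadic cubes of side $2^{-j}$. So $u(X)$ is uniformly distributed and $m(X)$ has density $f$. We use (14), which needs no smoothness of $m$, with $\varphi_y=1_{A_{y,h}}/(2h)$.

Up to a null set, $A=A_{y,h}$ is the preimage under $u$ of the interval $[F(y-h),F(y+h)]$, whose length is at most $2Lh$. If $d=1$, then $A$ is an interval and $\mathrm{Per}_\rho(A)\le C/n$. By (9) the last two terms of (14) are then at most $C/(nh)$, which proves the assertion.

Let $d\ge2$. Decompose the interval into maximal intervals of the above form. This shows that $A$ is, up to a null set, a disjoint union of dyadic cubes of volume at most $2Lh$, with at most $2^{d+1}$ cubes of each size. A cube of side $t$ satisfies $\mathrm{Per}_\rho\le C\rho t^{d-1}$, and $\mathrm{Per}_\rho$ is subadditive. Summing the geometric series gives $\mathrm{Per}_\rho(A)\le C\rho h^{1-1/d}$. By (9) the third term of (14) is at most $C(nh)^{-(d+1)/(2d)}$.

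It remains to bound the bias, including the effect of the boundary of $I$. Let $t_0=(C_0\log n/n)^{1/d}$, with $C_0$ so large that the pairs with $\|x-z\|>t_0/2$ contribute at most $n^{-2}$ to (5) for every indicator function. The cubes of side less than $t_0$ have total volume at most $C\log n/n$. By (5) they contribute at most $C\log n/n$ to $|\mathbf EV(A)-|A||$.

Let $Q$ be one of the $O(\log n)$ other cubes. Change the coordinates of $x$ into those of $z$ one at a time. This writes $1_Q(z)-1_Q(x)$, almost everywhere, as a sum of $2d$ terms
$$\pm\big(1_{\{z^{(i)}\ge a\}}-1_{\{x^{(i)}\ge a\}}\big)R(x,z),$$
where $R$ does not depend on $x^{(i)}$ or $z^{(i)}$, and the hyperplane $\{x^{(i)}=a\}$ contains a face of $Q$.

If $a\in\{0,1\}$, the term vanishes almost everywhere on $I\times I$. Otherwise $a\in[t_0,1-t_0]$, because $Q$ is dyadic with side at least $t_0$. Suppose that the term is nonzero and $\|x-z\|\le t_0/2$. Then the ball $S_{\|x-z\|}(x)$ lies in the slab $\{x':|x'^{(i)}-a|\le t_0\}$, whose intersection with $I$ is symmetric about the hyperplane. Reflecting both $x$ and $z$ in the hyperplane therefore preserves $q(x,z)$ and changes the sign of the term. So the pairs with $\|x-z\|\le t_0/2$ contribute zero to (5), and $|\mathbf EV(Q)-|Q||\le n^{-2}$.

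We conclude that $|\mathbf EV(A)-|A||\le C\log n/n$. Now (14) gives
$$\mathbf EJ_\theta\le C\Big(h^r+(Nh)^{-1/2}+(nh)^{-(d+1)/(2d)}+\frac{\log n}{nh}\Big).$$
Each of the first three terms is at most $n^{-\gamma^*}$. The last one is of smaller order than the third, since $nh$ is a positive power of $n$ and $d\ge2$. $\square$
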